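# Maximal latent bias of the normalized estimating equation in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** A normalized estimating equation has a root close to the target parameter when the outliers receive negligible weights. This paper asks how large the latent bias can be without that condition, and which weight makes it smallest. The model is the $d$-variate normal distribution with unknown mean and covariance, and the bias is measured by the condition number relative to the target. The weight and the root may be chosen in the most favorable way for each contamination. Fix the proportion of outliers $\varepsilon\in(0,1)$ and let $\omega=\varepsilon/(1-\varepsilon)$. As $d\to\infty$, the logarithm of the maximal latent bias is asymptotic to $e\omega d$ for density power weights, to $\omega d$ for nondecreasing weights, and to $2\omega\sqrt{\pi d}$ for general nonnegative weights. Each lower bound is nonasymptotic and comes from one contamination that works for all weights in the class and all roots. Weights fixed in advance attain the first two exponents up to a factor $1+O(\varepsilon)$ as $\varepsilon\to0$, where the second weight uses the determinant of the target covariance.

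**AMS subject classifications:** Primary 62F35; secondary 62H12.

**Keywords and phrases:** Covariance matrix, latent bias, maximal bias, normalized estimating equation, redescending weight.

## 1. Introduction

Many robust estimators give a small weight to an observation that is unlikely under the fitted model. Let $f_\theta$ be a parametric density with log-likelihood $l(x;\theta)$ and score $s(x;\theta)$. Suppose that the observations come from
$$g=(1-\varepsilon)f+\varepsilon\delta,$$
where $f=f_{\theta^*}$ is the target and $\delta$ is a contamination distribution. For a weight function $\xi$, the population form of the normalized estimating equation is
$$\frac{\mathrm E_g[\xi(l(x;\theta))s(x;\theta)]}{\mathrm E_g[\xi(l(x;\theta))]}=\frac{\mathrm E_{f_\theta}[\xi(l(x;\theta))s(x;\theta)]}{\mathrm E_{f_\theta}[\xi(l(x;\theta))]}.\tag{1.1}$$
The discrepancy between a root and $\theta^*$ is called the latent bias.

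The density power weight $\xi(l)=f_\theta^\gamma$ was studied by Windham (1995), Jones et al. (2001) and Fujisawa and Eguchi (2008). Fujisawa (2013) treated a general weight. He showed that (1.1) has a root near $\theta^*$, whatever $\varepsilon$ is, provided that $\mathrm E_\delta[\xi(l)]$ and $\mathrm E_\delta[\xi(l)s]$ are small enough near $\theta^*$. In his Section 7, he left open the choice of a weight with optimal maximal bias.

That theorem asserts only the existence of a good root. Other roots may be present, as emphasized by Kuchibhotla, Mukherjee and Basu (2019). A limit on how far the theorem can be improved must therefore cover every root.

The earlier results known to us do not give such a limit. Maronna (1976) showed that monotone M-estimators of scatter have breakdown point of order at most $1/d$, but his argument does not cover redescending equations. The growth with $d$ of the maximal bias of high-breakdown estimators was studied by Yohai and Maronna (1990) and Adrover and Yohai (2002). Those estimators are global optimizers, so a good local solution is not excluded, and much effort goes into finding starting values that lead to one (Maronna and Yohai, 2017). More recently, Roy et al. (2026) optimized the trade-off between variance and breakdown point over a family of divergences. Peng and Shen (2026) obtained a worst-case bias of order $\varepsilon\operatorname{tr}\Sigma^*$ for a Gaussian-weighted covariance functional.

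This paper shows that, in the multivariate normal model, a good root need not exist at all. One contamination forces every root, for every nondecreasing weight, to have a condition number exponential in $d$. We find the exact exponent for three classes of weights when the tuning parameters may depend on $g$. For comparison, the estimator based on matrix depth has bias $O(\varepsilon)$ in every dimension when $\varepsilon$ is small (Chen, Gao and Ren, 2018; see also Adrover and Ruiz, 2025).

Section 2 defines the maximal latent bias. Section 3 gives the lower bound, and Section 4 shows that it is sharp. Section 5 treats weights fixed in advance. Sections 6 and 7 contain numerical values and a discussion. The proofs are in the appendices.

## 2. Estimating equation

Let $f_\theta$ be the density of $N_d(\mu,\Sigma)$, with $\theta=(\mu,\Sigma)$. A *weight* is a Borel function $\xi:\mathbb R\to[0,\infty)$ that is bounded on each half-line $(-\infty,a]$ and tends to zero at $-\infty$. A *root* is a value of $\theta$ at which the expectations in (1.1) exist, the denominators are positive, and equality holds.

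Put
$$z=\Sigma^{-1/2}(x-\mu),\qquad w(q)=\xi\left(-\tfrac12\log\det(2\pi\Sigma)-\tfrac12q\right),$$
and let $\chi$ denote a chi-squared variable with $d$ degrees of freedom. The score is an invertible linear function of $(z,zz'-I)$. Hence (1.1) is equivalent to the location and shape equations
$$\mathrm E_g[w(|z|^2)z]=0,\qquad \mathrm E_g[w(|z|^2)zz']=\lambda I\quad\text{for some }\lambda,\tag{2.1}$$
together with the scale equation
$$\frac{\mathrm E_g[|z|^2w(|z|^2)]}{\mathrm E_g[w(|z|^2)]}=\frac{\mathrm E[\chi w(\chi)]}{\mathrm E[w(\chi)]}.\tag{2.2}$$

We consider three classes of weights and attach a number $K_d$ to each.

| Class $\mathcal W$ | Weights | $K_d$ |
|---|---|---|
| $\mathcal P$ | density power weights $\xi(a)=e^{\gamma a}$, $\gamma>0$ | $ed$ |
| $\mathcal M$ | nondecreasing weights | $d$ |
| $\mathcal A$ | all weights | $2\sqrt{\pi d}$ |

The class $\mathcal M$ contains all the examples in Fujisawa (2013), including the logistic weight $f_\theta/(f_\theta+\eta)$ of Eguchi and Kano (2001).

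Let $\kappa(\Sigma)$ be the ratio of the largest to the smallest eigenvalue of $\Sigma^{*-1/2}\Sigma\Sigma^{*-1/2}$. The maximal latent bias of a class $\mathcal W$ is
$$B_d(\mathcal W)=\sup_\delta\ \inf\{\kappa(\Sigma):(\mu,\Sigma)\text{ is a root for some }\xi\in\mathcal W\},$$
where $\delta$ ranges over all distributions on $\mathbb R^d$ and $\inf\emptyset=\infty$. A lower bound on $B_d(\mathcal W)$ applies to every rule for selecting the weight from $\mathcal W$ and to every rule for selecting the root. For a single weight we write $B_d(\xi)=B_d(\{\xi\})$.

An affine transformation of the data only translates the argument of $\xi$. Translation preserves each class, up to a constant factor that cancels in (1.1). We therefore take $\theta^*=(0,I)$ in all constructions and proofs. Throughout, $\omega=\varepsilon/(1-\varepsilon)$.

## 3. Lower bound on latent bias

We first describe the idea informally. A regular observation has squared length about $d$, shared among $d$ directions. An outlier of the same length on the first axis receives the same weight, but contributes only to that direction. Outliers of total mass of order $1/d$ can thus raise the first variance by a constant factor. Once the fitted variance has risen, more distant outliers receive a substantial weight and raise it again. A contamination spread evenly on the logarithmic scale sustains this process for a number of steps of order $\varepsilon d$.

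To make this precise, let
$$\Lambda=(1-6/d)\,\omega K_d,\qquad L=\Lambda-2-2\log d,$$
and suppose that $L>0$. Let $V$ be independent of $\chi$, with density
$$\Lambda^{-1}\min\{\sqrt d,\ 1/|v|\},\qquad |v|\le\sqrt d\,e^{L/2}.$$
With $e_1$ the first coordinate vector, define
$$\delta=\text{the distribution of }\sqrt\chi\,Ve_1.\tag{3.1}$$
This distribution has finite moments of all orders. The following theorem is proved in Appendix A.

**Theorem 3.1.** *Let $d\ge10$, $0<\varepsilon<1$ and $\mathcal W\in\{\mathcal P,\mathcal M,\mathcal A\}$. There is a contamination $\delta$ such that, for every $\xi\in\mathcal W$, every solution of (2.1) with $\mathrm E[w(\chi)]>0$ satisfies*
$$\kappa(\Sigma)\ge\frac{\exp\{(1-6/d)\,\omega K_d\}}{(ed)^2}.\tag{3.2}$$
*In particular, the right-hand side is a lower bound on $B_d(\mathcal W)$.*

The theorem does not use the scale equation. It therefore also covers the non-normalized equation, in which the denominators of (1.1) are omitted, and so includes the method of Basu et al. (1998).

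At a given $\Sigma$, any bounded nonincreasing function $w$ that vanishes at infinity arises from some $\xi\in\mathcal M$. The bound for $\mathcal M$ thus holds for every local solution of the biweight S-estimating equations. It also holds for every fixed point of the concentration step for the minimum covariance determinant estimator. Starting these methods at the true parameter cannot lead to a better solution.

## 4. Optimal weight

Consider the smooth two-parameter families
$$\mathcal M_0:\quad \xi(l)=\frac{f_\theta^\gamma}{f_\theta^\gamma+\eta},\qquad\qquad \mathcal A_0:\quad \xi(l)=\exp\{-\gamma(l-\log\eta)^2\},$$
where $\gamma,\eta>0$. The first is a logistic weight with an adjustable slope. The second also downweights observations whose likelihood is unusually high. The idea of concentrating the weight on a shell in high dimension is due to Rocke (1996).

**Theorem 4.1.** *Fix $0<\varepsilon<1$. As $d\to\infty$,*
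$$\log B_d(\mathcal P)\sim e\,\omega d,\qquad \log B_d(\mathcal M)\sim\omega d,\qquad \log B_d(\mathcal A)\sim2\omega\sqrt{\pi d}.$$
*The last two relations remain true with $\mathcal M_0$ and $\mathcal A_0$ in place of $\mathcal M$ and $\mathcal A$.*

Thus the logistic family has the optimal exponent among nondecreasing weights, and the density power family misses it by the factor $e$. The order of the exponent can be reduced only by giving up monotonicity.

The proof, in Appendices B and C, gives an explicit tuning rule. For a function $w$ and a constant $c$ specified there, it first solves
$$\mathrm E_g[w(q)(x-\mu)]=0,\qquad \mathrm E_g[w(q)(x-\mu)(x-\mu)']=(1-\varepsilon)c\,\Omega^{-1},\tag{4.1}$$
where $q=(x-\mu)'\Omega(x-\mu)$. One scalar equation then determines $\Sigma$ as a multiple of $\Omega^{-1}$, and with it the tuning parameters. These equations involve $d$ and $\varepsilon$ but not $\theta^*$. The target is used only to select a solution.

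## 5. Fixed weight case

In Theorem 4.1 the tuning parameters depend on $g$. For the first two classes and small $\varepsilon$, little is lost by fixing them. The proof is in Appendix D.

**Theorem 5.1.** *Fix $0<\varepsilon<1$.*

*(i) Suppose that $\omega<e^{-2}$, and let $t_\omega\in(1,2)$ solve $(t-1)e^{-t}=\omega$. The density power weight $\xi_d$ with $\gamma=2/d$ satisfies*
$$\limsup_{d\to\infty}d^{-1}\log B_d(\xi_d)\le\log(1+e\omega t_\omega).$$

*(ii) Let $k>\omega(1+\omega)$. The cutoff weight*
$$\xi_d(a)=1\left\{a>-\tfrac12\log\det(2\pi\Sigma^*)-\tfrac12(1+k)d\right\}$$
*satisfies*
$$\limsup_{d\to\infty}d^{-1}\log B_d(\xi_d)\le\varepsilon k+\log(1+\omega).$$

The bound in (i) is $e\omega+O(\omega^2)$ as $\omega\to0$. Letting $k\downarrow\omega(1+\omega)$ in (ii) and using Theorem 3.1, we obtain
$$\omega-o(1)\le d^{-1}\log\inf_{\xi\in\mathcal M}B_d(\xi)\le\omega^2+\log(1+\omega)+o(1).\tag{5.1}$$
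For $\varepsilon\le1/2$, the upper exponent is at most $2\omega<e\omega$. A single cutoff weight, adapted to $\det\Sigma^*$, then has an exponentially smaller maximal bias than the density power weight under any rule for choosing $\gamma$.

## 6. Numerical examples

The following table evaluates the lower bound (3.2), rounded down to a power of ten. A dash means that the bound is below one.

| $\varepsilon$ | $d$ | $\mathcal P$ | $\mathcal M$ | $\mathcal A$ |
|---|---|---|---|---|
| 0.05 | 1000 | $10^{54}$ | $10^{15}$ | – |
| 0.2 | 100 | $10^{22}$ | $10^{5}$ | – |
| 0.2 | 1000 | $10^{286}$ | $10^{101}$ | $10^{5}$ |

For $\varepsilon=0.05$, the two exponents in (5.1) are $0.0526$ and $0.0541$, whereas the exponent for $\mathcal P$ is $0.143$. For $\varepsilon=0.2$, the three values are $0.250$, $0.286$ and $0.680$.

## 7. Discussion

The theorem of Fujisawa (2013) assumes that the contamination receives a negligible weight near the target. In the high-dimensional normal model, no choice of a nonnegative weight makes this assumption dispensable. The freedom to choose the weight is nevertheless useful, since it lowers the exponent of the maximal latent bias from $e\omega d$ to $\omega d$, or to $2\omega\sqrt{\pi d}$ without monotonicity.

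Two questions about fixed weights remain open. We have not closed the gap in (5.1), which is of order $\varepsilon^2$ for small $\varepsilon$. We also do not know whether a fixed non-monotone weight attains an exponent of order $\sqrt d$. In addition, the upper bounds concern the existence of a root of the population equation, and do not address its computation or its asymptotic variance.

## Appendix A: Proof of Theorem 3.1

The three constants $K_d$ come from the following lemma.

**Lemma A.1.** *Let $d\ge10$, let $w$ arise from $\xi\in\mathcal W$ as in Section 2, and let $X$ be a positive constant multiple of $\chi$. Then*
$$\mathrm E\int_{X/d}^{dX}w(q)\,dq\ \ge\ \left(1-\frac5d\right)\frac{K_d}d\,\mathrm E[Xw(X)].$$

*Proof.* For $\mathcal M$, the function $w$ is nonincreasing, so $\int_{X/d}^Xw\ge(1-1/d)Xw(X)$.

For $\mathcal P$, we have $w(q)\propto e^{-\gamma q/2}$. With $y=\gamma X/2$,
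$$\frac{\int_{X/d}^{dX}w}{Xw(X)}=\int_{1/d}^de^{(1-u)y}\,du=\frac{e^{(1-1/d)y}-e^{-(d-1)y}}y.$$
If $y\ge1/3$, the inequality $e^u\ge eu$ shows that this is at least
$$e(1-1/d)-3e^{-(d-1)/3}\ge e(1-2/d).$$
If $y<1/3$, it is at least $\int_1^de^{(1-u)/3}du\ge3(1-e^{-3})>e$.

For $\mathcal A$, let $h$ be the density of $\log\chi$. By Fubini's theorem it suffices to show that, for every $v$,
$$\int_{v-\log d}^{v+\log d}h\ \ge\ (1-5/d)\sqrt{4\pi/d}\ h(v).$$
The density $h$ is unimodal with mode $\log d$. Stirling's inequality gives
$$\max h=\frac{(d/2)^{d/2}e^{-d/2}}{\Gamma(d/2)}\le\sqrt{\frac d{4\pi}}.$$
If $|v-\log d|\le\frac12\log d$, Chebyshev's inequality shows that the integral is at least
$$\Pr(\sqrt d\le\chi\le d^{3/2})\ge1-\frac{2d}{(d-\sqrt d)^2}\ge1-\frac5d,$$
which suffices. Otherwise the range of integration contains an interval of length $\frac12\log d$ between $v$ and the mode. On this interval $h\ge h(v)$, and $\frac12\log d\ge\sqrt{4\pi/d}$ for $d\ge10$. ∎

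The right-hand side of (3.2) is $e^L$, so the theorem is trivial if $L\le0$. Otherwise take $\delta$ from (3.1) and write $Y=\sqrt\chi\,V$. The density of $Y$ is symmetric and unimodal, being a scale mixture of such densities. Let $(\mu,\Sigma)$ solve (2.1) with $\mathrm E[w(\chi)]>0$, so that $w$ is positive on a set of positive measure. Put $\Omega=\Sigma^{-1}$ and $v=\Omega^{1/2}e_1$.

**Step 1: the mean is zero.** Suppose that a variable $S$ has a density $p$ that is symmetric and unimodal about $s_0$, and that $u\ge0$ is bounded and even. Then
$$s_0\mathrm E[Su(S)]=s_0\int_0^\infty y\,u(y)\{p(y)-p(-y)\}\,dy\ge0.\tag{A.1}$$
The inequality is strict if $S$ is normal, $s_0\ne0$, and $u$ is not almost everywhere zero.

Let $m=-\Omega^{1/2}\mu$. Under $f$, the coordinates of $z$ in an eigenbasis of $\Omega$ are independent normal variables with mean vector $m$. Applying (A.1) to each coordinate, given the others, shows that $\mathrm E_f[w(|z|^2)m'z]>0$ unless $m=0$.

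Write $m=n+s_0v$ with $n\perp v$. Under $\delta$, we have $z=n+Sv$ with $S=s_0+Y$. Then $|z|^2$ is even in $S$, and $m'z=|n|^2+s_0S|v|^2$. Hence (A.1) gives $\mathrm E_\delta[w(|z|^2)m'z]\ge0$. The first equation in (2.1) now forces $m=0$, that is, $\mu=0$.

**Step 2: the first axis has the largest fitted variance.** Put
$$M=\mathrm E_f[w(|z|^2)zz'],\qquad a=|v|^2,\qquad \beta=\mathrm E[aY^2w(aY^2)].$$
The shape equation reads
$$(1-\varepsilon)M=\lambda I-\varepsilon\beta\,vv'/a.\tag{A.2}$$
Under $f$, we have $z\sim N_d(0,\Omega)$. So $M$ is positive definite, and it is diagonal in an eigenbasis of $\Omega$.

Let $p$ be the density of $z$ in this basis, and let $\tilde z$ be $z$ with coordinates $i$ and $j$ exchanged. Then
$$M_{ii}-M_{jj}=\frac12\int w(|z|^2)(z_i^2-z_j^2)\{p(z)-p(\tilde z)\}\,dz.$$
The difference $p(z)-p(\tilde z)$ has the sign of $(z_i^2-z_j^2)(\Omega_{ii}-\Omega_{jj})$. Thus $M_{ii}-M_{jj}$ has the sign of $\Omega_{ii}-\Omega_{jj}$, and the smallest eigenvalues of $M$ and $\Omega$ have the same eigenspace. By (A.2), this eigenspace contains $v$, and hence $e_1$. Therefore $a=e_1'\Omega e_1$ is the smallest eigenvalue of $\Omega$.

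**Step 3: a trace inequality.** This step follows the trace argument behind the breakdown bound of Maronna (1976). Since $M$ is positive definite, (A.2) gives $\lambda>\varepsilon\beta$. Taking the trace of (A.2), we get
$$\operatorname{tr}M>\omega(d-1)\beta.\tag{A.3}$$

**Step 4: conclusion.** Suppose that $\kappa(\Sigma)\le e^L$. Under $f$, write $X=x'\Omega x=aU\chi$ with $\chi=|x|^2$. The variable $U$ is independent of $\chi$, and $1\le U\le e^L$ by Step 2. The density of $V^2$ at $u\in[1/d,de^L]$ is $1/(\Lambda u)$. Consequently,
$$\beta\ge\frac1\Lambda\,\mathrm E\int_{a\chi/d}^{a\chi de^L}w\ \ge\ \frac1\Lambda\,\mathrm E\int_{X/d}^{dX}w\ \ge\ \frac{(1-5/d)K_d}{\Lambda d}\operatorname{tr}M,$$
where the last inequality is Lemma A.1 applied given $U$. Since $(1-1/d)(1-5/d)\ge1-6/d$, it follows that $\omega(d-1)\beta\ge\operatorname{tr}M$. This contradicts (A.3). ∎

## Appendix B: Preparation for the upper bounds

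For a vector $\mu$ and a positive definite matrix $\Omega$, put $z=\Omega^{1/2}(x-\mu)$, $q=|z|^2$, and
$$t=\frac{\mathrm E_f[q]}d=\frac{\operatorname{tr}\Omega+\mu'\Omega\mu}d,\qquad D=d\log t-\log\det\Omega.$$
Apply the arithmetic–geometric mean inequality to the eigenvalues of $\Omega$, after replacing the two extreme ones by their average. This gives
$$D\ge0,\qquad\kappa(\Omega^{-1})\le4e^D.\tag{B.1}$$

For constants $H,t_0\ge1$, define
$$\mathcal S(H,t_0)=\{(\mu,\Omega):0\prec\Omega\preceq HI,\ t\le t_0\}.$$
On this set,
$$\operatorname{Var}_f(q)=2\operatorname{tr}\Omega^2+4|\Omega\mu|^2\le4Ht_0d.\tag{B.2}$$
Since $(u-1)^2\le2H^2(u-1-\log u)$ for $0<u\le H$, we also have
$$\operatorname{Var}_f(q-|x|^2)=2\operatorname{tr}(\Omega-I)^2+4|\Omega\mu|^2\le4H^2(td-d-\log\det\Omega).\tag{B.3}$$

Suppose that $\Omega v=Hv$ for a unit vector $v$. Under $f$, the variable $v'z$ is normal with variance $H$, so $|v'z|\le H^{1/4}$ has probability at most $H^{-1/4}$. For any function $0\le w\le1$, it follows that
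$$\mathrm E_f[w(q)(v'z)^2]\ge H^{1/2}\{\mathrm E_f[w(q)]-H^{-1/4}\}.\tag{B.4}$$

For a symmetric matrix $\Delta$, *moving in direction $\Delta$* means replacing $\Omega$ by $\Omega^{1/2}(I+u\Delta)\Omega^{1/2}$ for small $u>0$. The derivatives of $q$ and $\log\det\Omega$ in this direction are $z'\Delta z$ and $\operatorname{tr}\Delta$. The directions $-I$ and $-vv'$ never leave $\mathcal S(H,t_0)$.

## Appendix C: Proof of Theorem 4.1

The lower bounds follow from Theorem 3.1. For the upper bounds, fix $\alpha\in(0,1)$ and define $b$ and $W$ as follows.

| Case | $b$ | $W(y)$ | Range of $y$ |
|---|---|---|---|
| $\mathcal P$ | $d$ | $e^{-1-y}$ | $[-1,\infty)$ |
| $\mathcal M_0$ | $d$ | $\{1+e^{(y-\alpha)/\alpha^2}\}^{-1}$ | $[-1,\infty)$ |
| $\mathcal A_0$ | $\sqrt{2d}$ | $e^{-y^2/(2\alpha^2)}$ | $\mathbb R$ |

Let $J$ be the integral of $W$ over the stated range. Let $Z=0$ in the first two cases and $Z\sim N(0,1)$ in the third. Put
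$$\bar W(y)=\mathrm E[W(y+Z)],\qquad c=(1-\alpha)\bar W(0).$$
The ratio $J/\bar W(0)$ equals $e$ in the first case, tends to $1$ as $\alpha\to0$ in the second, and equals $\sqrt{2\pi(1+\alpha^2)}$ in the third. Hence $bJ/(cK_d)$ does not depend on $d$, and it tends to $1$ as $\alpha\to0$.

Take any sequence of dimensions tending to infinity, with arbitrary contaminations. It suffices to find, along a subsequence, weights in the class and roots such that
$$\limsup\frac{\log\kappa(\Sigma)}b\le\frac{(\omega+\alpha)J}c.\tag{C.1}$$

**Step 1: a constrained minimizer.** Let $w(q)=W((q-d)/b)$ and $\rho(q)=\int_0^qw$. For $q\ge0$, we have $0<w\le1$ and $0\le\rho\le bJ$. Consider
$$Q(\mu,\Omega)=\mathrm E_g[\rho(q)]-(1-\varepsilon)c\log\det\Omega,$$
a criterion of the type used by Kent and Tyler (1996). It is continuously differentiable because $(1+q)w(q)$ is bounded and continuous. We minimize it over $\mathcal S(H,1)$, with $H$ to be chosen below.

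On this set, $Q(\mu,\Omega)\le Q(0,I)$ implies
$$0\le d(1-t)\le-d\log t\le-\log\det\Omega\le Cb,\qquad C=\frac J{(1-\varepsilon)c}.\tag{C.2}$$
This sublevel set is therefore compact, and a minimizer exists. All quantities below are evaluated at a minimizer.

Pass to a subsequence along which $d(t-1)/b\to\tau\in[-C,0]$. In the first two cases, (C.2) also gives $\tau>-1$. By (B.3) and (C.2), $\operatorname{Var}_f(q-|x|^2)=O(b)$. Since $(\chi-d)/b$ converges in distribution to $Z$, we obtain
$$(q-d)/b\ \xrightarrow{d}\ \tau+Z\quad\text{under }f.\tag{C.3}$$

**Step 2: the constraints are inactive.** Suppose that $t=1$ infinitely often. Then $\tau=0$, and (C.3) gives $\mathrm E_f[qw(q)]/d\to\bar W(0)>c$. The derivative of $Q$ in direction $-I$ is
$$(1-\varepsilon)cd-\mathrm E_g[qw(q)],$$
which is then eventually negative. This contradicts minimality.

Next, we have
$$\mathrm E_f[w(q)]\to\bar W(\tau)\ge w_0>0,$$
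where $w_0=W(0)$ in the first two cases and $w_0=\bar W(-C)$ in the third. As $w_0$ does not depend on $H$, we may choose $H$ so that $H^{1/2}(w_0-H^{-1/4})>1$. If $\Omega v=Hv$ for a unit vector $v$, the derivative in direction $-vv'$ is
$$(1-\varepsilon)c-\mathrm E_g[w(q)(v'z)^2],$$
which is negative for large $d$ by (B.4).

The minimizer is thus eventually an interior point, and it satisfies (4.1).

**Step 3: the bias.** The inequality $Q(\mu,\Omega)\le Q(0,I)$ and the bounds $0\le\rho\le bJ$ give
$$cD\le\omega bJ+\mathrm E[\rho(\chi)]-\mathrm E_f[\rho(q)]+cd\log t.$$
By (C.3),
$$\{\mathrm E[\rho(\chi)]-\mathrm E_f[\rho(q)]\}/b\to\int_\tau^0\bar W.$$

In the first two cases, $(d/b)\log t\to-\int_\tau^0(1+y)^{-1}dy$. Moreover, $(1+y)W(y)\le W(0)$ on $[-1,0]$, because the left-hand side is increasing there. For $\mathcal M_0$, its logarithmic derivative is at least $1-\alpha^{-2}e^{-1/\alpha}>0$. In the third case, $(d/b)\log t\to\tau$ and $\bar W\le\bar W(0)$. In every case, therefore,
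$$\lim\,c(d/b)\log t\le-(1-\alpha)\int_\tau^0\bar W.$$
Since $\int_\tau^0\bar W\le J$, we get $\limsup cD/b\le(\omega+\alpha)J$. By (B.1), every positive multiple $\Sigma$ of $\Omega^{-1}$ satisfies (C.1).

**Step 4: normalization.** For $\sigma>0$, set
$$\Sigma=\sigma\Omega^{-1},\qquad \xi(a)=w\big(-2\sigma a-\sigma\log\det(2\pi\Sigma)\big),$$
where the formula for $w$ is used on the whole real line. Up to a constant factor, $\xi$ belongs to $\mathcal P$, $\mathcal M_0$ or $\mathcal A_0$, respectively. Also $\xi(l(x;\mu,\Sigma))=w(q)$, so (4.1) implies (2.1). The scale equation (2.2) becomes $m(\sigma)=\bar q$, where
$$m(\sigma)=\frac{\mathrm E[\sigma\chi\,w(\sigma\chi)]}{\mathrm E[w(\sigma\chi)]},\qquad\bar q=\frac{\mathrm E_g[qw(q)]}{\mathrm E_g[w(q)]}>0.$$
The function $m$ is continuous and tends to zero as $\sigma\to0$. It remains to find one $\sigma$ with $m(\sigma)>\bar q$.

In the first two cases, (4.1) gives $\mathrm E_g[qw(q)]=(1-\varepsilon)cd$. Hence
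$$\bar q\le\frac{cd}{\mathrm E_f[w(q)]}\le(1-\alpha+o(1))d,$$
whereas $m(1)/d\to1$.

In the third case,
$$\frac{\bar q-d}b\le\frac{\sup_y yW(y)}{(1-\varepsilon)\mathrm E_f[w(q)]}=O(1).$$
For fixed $k>0$, the central limit theorem gives
$$\frac{m(1+kb/d)-d}b\to\frac{\mathrm E[(k+Z)W(k+Z)]}{\mathrm E[W(k+Z)]}=\frac{k\alpha^2}{1+\alpha^2}.$$
A large $k$ therefore suffices. This proves (C.1), and the theorem follows on letting $\alpha\to0$. ∎

## Appendix D: Proof of Theorem 5.1

Here $\Sigma=\Omega^{-1}$. By (B.2), $q/d-t\to0$ in $L^2(f)$, uniformly on $\mathcal S(H,t_0)$. All $o(1)$ terms below are uniform in $\delta$. By (B.1), it suffices to bound $D$ at some root.

**Part (i).** Fix $t_0\in(t_\omega,2)$ and put $w(q)=e^{-q/d}$. We maximize
$$F=\log\mathrm E_g[w(q)]+\frac{\log\det\Omega}{d+2}$$
over $\mathcal S(H,t_0)$. Up to constants, this is the criterion of Jones et al. (2001) and Fujisawa and Eguchi (2008).

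Jensen's inequality gives $F(0,I)\ge\log(1-\varepsilon)-1$. Wherever $F\ge F(0,I)$, the quantity $d^{-1}\log\det\Omega$ is therefore bounded, so a maximizer exists. The derivative of $F$ in direction $\Delta$ is a positive multiple of
$$\mathrm E_g\left[w(q)\left\{\frac d{d+2}\operatorname{tr}\Delta-z'\Delta z\right\}\right].$$

Since $\mathrm E_f[w(q)]\ge e^{-2}$, inequality (B.4) and the direction $-vv'$ exclude an eigenvalue equal to $H$ when $H$ is a large constant. If $t=t_0$, then
$$\mathrm E_g[w(q)(q/d-1)]\ge(1-\varepsilon)\{(t_0-1)e^{-t_0}-\omega-o(1)\}>0,$$
so $F$ increases in direction $-I$. For large $d$, the maximizer is thus interior. Its stationarity conditions are (2.1) and (2.2), because $\mathrm E[\chi w(\chi)]/\mathrm E[w(\chi)]=d^2/(d+2)$.

Finally, $\mathrm E_g[w(q)]\le(1-\varepsilon)\{e^{-t}+\omega+o(1)\}$. Combining this with $F\ge\log(1-\varepsilon)-1$ gives
$$D/d\le\log\{et(e^{-t}+\omega)\}+o(1)\le\log(1+e\omega t_0)+o(1).$$
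Now let $t_0\downarrow t_\omega$.

**Part (ii).** The weight is $1\{q<R\}$, where $R=(1+k)d+\log\det\Omega$. Put
$$r=R/d=1+k+\log t-D/d.$$
Choose $t_0$ with $1+\omega<t_0<k/\omega$, and let $r_0=1+\omega^2/(2+4\omega)$. Choose $H$ with $(1-\varepsilon)H^{1/2}(1-H^{-1/4})>1$. Define
$$A=\mathrm E_g[(R-q)_+],\qquad c(R)=\frac{\mathrm E[\chi\mid\chi<R]}d,\qquad h(R)=\frac{1-c(R)}{R-d\,c(R)}.$$
We maximize the continuous function
$$F=\log A-\int_{(1+k)d}^Rh(u)\,du$$
over the compact set $\mathcal S(H,t_0)\cap\{r\ge r_0\}$, which contains $(0,I)$. On this set $r$ is bounded. Also $0\le h(u)=o(1/d)$ uniformly for $u\ge r_0d$. Thus both the integral in $F$ and the product $Ah(R)$ are $o(1)$.

*The bias.* At $(0,I)$, Jensen's inequality gives $A\ge(1-\varepsilon)kd$. At a maximizer, therefore,
$$(r-t)_++\omega r\ge k-o(1).$$
Since $k>\omega t_0$, the difference $r-t$ is bounded below by a positive constant for large $d$. It follows that
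$$\Pr\nolimits_f(q<R)\to1,\qquad(1+\omega)r\ge k+t-o(1).\tag{D.1}$$
Hence
$$\frac Dd\le1+k+\log t-\frac{k+t}{1+\omega}+o(1)\le\varepsilon k+\log(1+\omega)+o(1),$$
because the middle expression is largest at $t=1+\omega$. It remains to show that the maximizer is a root.

*The constraints are inactive.* Let $G$ be the ellipsoid $\{q<R\}$ at the maximizer. Keep $G$ fixed and replace $A$ by $\mathrm E_g[1_G(R-q)]$. Near the maximizer, this gives a smooth minorant of $F$ with the same value at that point. The point is thus also a local maximizer of the minorant on the constraint set. The derivative of the minorant in direction $\Delta$ is $\operatorname{tr}(\Gamma\Delta)/A$, where
$$\Gamma=\mathrm E_g[1_G(I-zz')]-Ah(R)I.$$
By (B.4) and (D.1), for large $d$ we have $v'\Gamma v<0$ for every unit vector $v$ with $\Omega v=Hv$. Also, since $0\le q<rd$ on $G$,
$$1-t-\omega(r-1)-o(1)\le\frac{\operatorname{tr}\Gamma}{(1-\varepsilon)d}\le1-t+\omega+o(1).\tag{D.2}$$

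Suppose that $r=r_0$. By (D.1) and $k>\omega+\omega^2$, the left-hand side of (D.2) is at least $\omega^2/2-o(1)$. So $t<1$ and $\operatorname{tr}\Gamma>0$. Let $\Delta$ be the orthogonal projection onto the eigenvectors of $\Omega$ with eigenvalues below $H$. This direction is feasible, and $\operatorname{tr}(\Gamma\Delta)\ge\operatorname{tr}\Gamma>0$, a contradiction.

Hence $r>r_0$, and the directions $-vv'$ and $-I$ are feasible. The first excludes an eigenvalue equal to $H$. The second excludes $t=t_0$, where (D.2) gives $\operatorname{tr}\Gamma<0$. The maximizer is therefore interior.

*The equation.* Stationarity gives $\mathrm E_g[1_Gz]=0$ and $\Gamma=0$, so (2.1) holds. Write $\mathrm E_g[1_Gzz']=p\,c_gI$ with $p=\Pr_g(G)>0$. Then $A=p(R-dc_g)$, and $\Gamma=0$ becomes
$$\frac{1-c_g}{R-dc_g}=\frac{1-c(R)}{R-d\,c(R)}.$$
This is equivalent to $(R-d)\{c_g-c(R)\}=0$. Since $R>d$, we obtain $c_g=c(R)$, which is (2.2). ∎
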